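# Distributed Event-Triggered Nash Equilibrium Seeking with Finitely Many Events in Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many updates $N$ players need to reach the Nash equilibrium of an unknown quadratic game, when each player applies a sinusoidal dither and measures only its own payoff. The existing event-triggered result is local, requires diagonal dominance, and gives convergence to a residual set. We assume that the players share a clock and know $N$. Without noise, our tuning law brings their estimates exactly to the equilibrium of every strictly concave quadratic game in which it is unique. It does so from every initial condition, in prescribed time, with at most $2N+1$ events per player. With a suitable regularization bound and small relative thresholds, it is globally robust to bounded noise. We then determine the minimum number of events among deterministic schemes whose events depend continuously on the game in some open set. If events occur on a clock, exact convergence requires $(N^2+5N-2)/2$ events in total, and this number suffices for generic noise-free games. With unrestricted event times, the corresponding minimum is $N^2/4+O(N)$. A scheduled, noise-free version of the tuning law converges globally in nonquadratic concave games with Lipschitz Hessians and a bounded, uniformly invertible pseudo-gradient Jacobian.

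*Key words:* Game Theory; Nash Equilibrium Seeking; Extremum Seeking; Event-Triggered Tuning.

## 1 Introduction

Noncooperative games describe systems in which several decision makers pursue separate, coupled objectives. Their basic solution concept is the Nash equilibrium, a profile of actions from which no player gains by deviating alone [1]. In many applications, the players must find it without knowing the payoff functions or observing one another.

Extremum seeking (ES) is suited to this task because it uses only measured payoffs. Frihauf, Krstić and Başar [2] proved local convergence of Nash equilibrium seeking (NES) with sinusoidal perturbations. Semi-global practical results followed for monotone games [3], and fixed-time versions for potential and strongly monotone games with a communication graph [4]. For a single optimizer, a vanishing dither can remove the residual error [5]. These schemes update their tuning laws continuously.

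Event-triggered control instead holds the input until a monitored error becomes too large [6]. The test may also be made only at the ticks of a clock, which is called periodic event-triggered control [7]. In both cases, the resource to be saved is the number of updates.

Rodrigues, Oliveira, Krstić and Başar [8] combined NES with event triggering. Their Theorem 1 concerns strictly diagonally dominant quadratic games and a sufficiently large dither frequency $\omega$, and its proof requires small triggering thresholds. It asserts local exponential convergence to a set of radius $O(a+1/\omega)$, where $a$ is the dither amplitude, and a positive dwell time. Later work on a single optimizer treats Newton-based designs [9] and triggers with an offset [10], again with local practical convergence. These results do not bound the total number of events.

In this paper, we keep the dithers, integrators and zero-order holds of [8], and redesign the signal sent to each hold. The players exchange no messages outside the game, but they use memory, share a clock, and know $N$. We prove three results.

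- **Theorem 1** replaces diagonal dominance by uniqueness of the equilibrium, is global, and holds for every $\omega>0$. Without noise, the estimates reach the equilibrium exactly after at most $2N+1$ events per player. With suitable tuning, the error is proportional to the noise level and the number of events stays finite.
- **Theorem 2** gives the exact cost of convergence for generic noise-free quadratic games. Among deterministic clocked schemes that are continuous on some open set of games, the minimum total number of events is $(N^2+5N-2)/2$. The busiest player needs $N+2$, so Theorem 1 is within a factor of two of optimal. For unrestricted event times, our bounds differ by at most one event per player.
- **Theorem 3** gives global, doubly exponential convergence for noise-free concave games with Lipschitz Hessians whose pseudo-gradient Jacobian and its inverse are bounded. It requires neither monotonicity nor knowledge of these bounds.

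Theorem 1 builds on the classical extrapolation of linear recurrences [11], which was used for finite-time consensus by Sundaram and Hadjicostis [12] and by Yuan et al. [13]. We combine it with a perturbation bound and with a demodulator that remains exact while the players move. For Theorem 2, we regard the dynamics as a communication protocol, as Hart and Mansour [14] do for finite games. Lower bounds for real-valued messages go back to Mount and Reiter [15], Abelson [16], and Luo and Tsitsiklis [17]. Our argument follows the order in which the players cease to influence the equilibrium, and it needs no differentiability.

## 2 $N$-Player Game with Quadratic Payoffs: General Formulation

Let $N\ge2$. Player $i$ chooses $\theta_i\in\mathbb R$ to maximize

$$
J_i(\theta)=\frac12\sum_{j,k=1}^N H^i_{jk}\theta_j\theta_k+\sum_{j=1}^N h^i_j\theta_j+c_i,\qquad H^i_{jk}=H^i_{kj},\quad H^i_{ii}<0. \tag{1}
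$$

The pseudo-gradient, with components $G_i=\partial J_i/\partial\theta_i$, is $G(\theta)=H\theta+h$, where $H_{ij}=H^i_{ij}$ and $h_i=h^i_i$. By concavity, the Nash equilibria are the zeros of $G$. Norms are Euclidean throughout.

**Assumption 1.** The unknown matrix $H$ is invertible.

This is equivalent to the existence of a unique equilibrium, $\theta^*=-H^{-1}h$.

### 2.1 Continuous-Time Nash Equilibrium Seeking

The action and the demodulated output of player $i$ are given by

$$
\theta_i=\hat\theta_i+S_i,\qquad \frac{d\hat\theta_i}{dt}=u_i,\qquad y_i=J_i(\theta)+d_i,\qquad \hat G_i=M_iy_i, \tag{2}
$$

$$
S_i(t)=sa_i\sin(\omega_it),\qquad M_i(t)=\frac{2}{sa_i}\sin(\omega_it). \tag{3}
$$

Here $a_i>0$, and the noise $d_i$ is measurable with $|d_i|\le\delta$. The scale $s$ equals $1$ except in Section 7. We write $a=(\sum_i a_i^2)^{1/2}$, $\underline a=\min_i a_i$ and $\tilde\theta=\hat\theta-\theta^*$.

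The tuning law $u_i$ is piecewise constant and right-continuous, with $u_i(0^-)=0$. An *event* of player $i$ is an instant at which $u_i$ changes.

**Assumption 2.** The frequencies are $\omega_i=n_i\omega$, where $\omega>0$ and the $n_i$ are distinct positive integers.

The frequencies of [8] satisfy this assumption after a rescaling of $\omega$.

In [8], player $i$ holds a sample $q$ of $\hat G_i$ for as long as $|q-\hat G_i(t)|\le\sigma_i|\hat G_i(t)|$, with $\sigma_i\in(0,1)$. It is noted in [10] that such a rule could produce arbitrarily short intervals between events. The next observation shows that it does, and hence that the rule must be changed.

**Proposition 1.** *Let $\delta=0$, and let $t_0>0$ satisfy $\sin(\omega_it_0)=0$. Suppose that $\hat\theta$ is continuous on $[0,t_0]$ and $y_i(t_0)\ne0$. Then no constant $q$ satisfies $|q-\hat G_i|\le\sigma_i|\hat G_i|$ on an interval $(t_1,t_0)$.*

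*Proof:* Since $\hat G_i(t)\to0$ as $t\uparrow t_0$, the inequality forces $q=0$. As $\sigma_i<1$, it then forces $\hat G_i=0$ on the interval. But $M_i$ and $y_i$ are both nonzero just before $t_0$. $\square$

Thus the non-averaged loop of [8] cannot reach such an instant with finitely many events, and its dwell-time assertion does not hold as stated.

### 2.2 Exact Demodulation of the Pseudo-Gradient

Let $T=2\pi/\omega$ and $\tau=4T$. The intervals $[k\tau,(k+1)\tau)$ are called *windows*. Let $B$ be the threefold convolution of $T^{-1}\mathbf 1_{[0,T]}$. For $t=\tau,2\tau,\dots$, player $i$ computes

$$
g_i(t)=\int_0^\tau w(\varsigma)\hat G_i(t-\tau+\varsigma)\,d\varsigma,\qquad w(\varsigma)=\tfrac52B(\varsigma-T)-\tfrac32B(\varsigma). \tag{4}
$$

The next lemma takes the place of an averaging theorem. It rests on the standard moment properties of B-splines.

**Lemma 1.** *Under Assumption 2, let $J_i$ be any quadratic polynomial, and let $u$ and $s$ be constant on $[t-\tau,t)$. Then*

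$$
|g_i(t)-G_i(\hat\theta(t))|\le\frac{8\delta}{sa_i}. \tag{5}
$$

*Proof:* The function $B$ is a probability density on $[0,3T]$ with mean $3T/2$. Hence $w$ is supported in $[0,\tau]$, and

$$
\int w=1,\qquad \int\varsigma\,w(\varsigma)\,d\varsigma=\tau,\qquad \int|w|\le4.
$$

The Fourier transform of $\mathbf 1_{[0,T]}$ vanishes at the nonzero multiples of $\omega$, so that of $w$ has zeros of order at least three there. Integration against $w$ therefore annihilates any polynomial of degree at most two multiplied by a zero-mean $T$-periodic trigonometric polynomial. Now expand

$$
M_iJ_i(\hat\theta+S)=M_iJ_i(\hat\theta)+\sum_jM_iS_j\,\partial_jJ_i(\hat\theta)+\frac12\sum_{j,k}H^i_{jk}M_iS_jS_k .
$$

Since $\hat\theta$ is affine in time, the first term is annihilated. The last term is odd and periodic in time, so it has zero mean and is also annihilated. The mean of $M_iS_j$ is $1$ if $j=i$ and $0$ otherwise. Only the affine function $G_i(\hat\theta(\cdot))$ remains, and $w$ returns its value at the end of the window. The noise contributes at most $4\cdot2\delta/(sa_i)$. $\square$

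## 3 Distributed Event-Triggered Tuning for Nash Equilibrium Seeking

Time is divided into *cycles* of length $T_c=(2N+1)\tau$. The windows of a cycle are numbered $k=0,\dots,2N$. Let $x=x^{-1}$ be the value of $\hat\theta$ at the start of the cycle, and let $x^k$ and $g^k$ be the values of $\hat\theta$ and $g$ at the end of window $k$.

The parameters are gains $K=\operatorname{diag}\{K_i\}>0$, a step $\gamma\in(0,1]$, a regularization bound $R\in[1,\infty]$, and thresholds $\sigma_i\in[0,1)$ and $\epsilon_i\ge0$. We set $\bar\sigma=\max_i\sigma_i$, and we take $\gamma=1$ except in Section 7.

**Definition 1 (NES Periodic-Triggering Condition).** The scheme of player $i$ has two components.

1. *Targets.* Player $i$ stores $m_i^0=g_i^0$ and $m_i^k=(g_i^k-g_i^0)/s$ for $1\le k\le2N-1$, and forms

$$
b_i=[m_i^0,\dots,m_i^{N-1}]^\top,\qquad P_i=[m_i^{j+l-1}]_{j,l=1}^N,\qquad \mu_i=\lambda_i^\top b_i. \tag{6}
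$$

   Here $\lambda_i$ is the least-norm minimizer of $\|b_i-P_i\lambda\|$ over $\|\lambda\|\le R$. The targets for the successive windows are

$$
\xi_i^0=x_i,\qquad \xi_i^k=x_i+sK_im_i^{k-1}\quad(1\le k\le2N-1),\qquad \xi_i^{2N}=x_i-\gamma K_i\mu_i. \tag{7}
$$

2. *Trigger.* At the starting time $t$ of window $k$, let $v_i=(\xi_i^k-x_i^{k-1})/\tau$ and $e_i=u_i(t^-)-v_i$. Player $i$ sets $u_i=v_i$ if

$$
\sigma_i|v_i|+\epsilon_i-|e_i|<0, \tag{8}
$$

   and otherwise leaves $u_i$ unchanged.

Each player uses only its own signals. After the test, $|u_i-v_i|\le\sigma_i|v_i|+\epsilon_i$. Since $x_i^k-\xi_i^k=\tau(u_i-v_i)$, it follows that

$$
\|x^k-\xi^k\|\le\bar\sigma\|\xi^k-x^{k-1}\|+\tau\|\epsilon\|. \tag{9}
$$

## 4 Closed-Loop System over One Cycle

### 4.1 Extrapolation from Individual Measurements

With zero noise and thresholds, $m^k=(HK)^kG(x)$. Formula (6) continues this sequence backward to $k=-1$, which gives each player its own component of the Newton step. The next lemma makes this precise without any rank condition on $P_i$.

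**Lemma 2.** *Let $A\in\mathbb R^{N\times N}$ be invertible. Write $\det(I-\zeta A^{-1})=1-\sum_{l=1}^N\lambda^*_l\zeta^l$ and $R^*=\max\{1,\|\lambda^*\|\}$. Suppose that $\|m^k-A^kz\|\le\eta$ for some $z\in\mathbb R^N$ and all $0\le k\le2N-1$. If $R^*\le R<\infty$, then*

$$
|\mu_i-(A^{-1}z)_i|\le5NR^*R\,\eta. \tag{10}
$$

*If $\eta=0$, then $\mu=A^{-1}z$ also for $R=\infty$.*

*Proof:* By the Cayley–Hamilton theorem, $I=\sum_l\lambda_l^*A^l$. Let $\bar b_i$ and $\bar P_i$ be formed as in (6) from the numbers $(A^kz)_i$. Then

$$
\bar b_i=\bar P_i\lambda^*,\qquad (A^{-1}z)_i=\lambda^{*\top}\bar b_i.
$$

Put $q^*=b_i-P_i\lambda^*$ and $q=b_i-P_i\lambda_i$. Since $\lambda^*$ is feasible,

$$
\|q\|\le\|q^*\|\le\sqrt N\eta+NR^*\eta\le2NR^*\eta.
$$

The symmetry of $P_i$ gives

$$
\mu_i-(A^{-1}z)_i=\lambda_i^\top q^*-\lambda^{*\top}q+\lambda^{*\top}(b_i-\bar b_i).
$$

The right-hand side has modulus at most $2NR^*(R+R^*)\eta+\sqrt NR^*\eta$, which proves (10). If $\eta=0$, all three terms vanish. $\square$

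### 4.2 The Cycle Map

In the remainder of this section and in Section 5, $R^*$ is the constant of Lemma 2 for $A=HK$. We also set

$$
\beta=\tau\|\epsilon\|+\delta/\underline a.
$$

**Lemma 3.** *Under Assumptions 1 and 2, there is $C_0\ge1$, depending only on $H$ and $K$, with the following property. If $X=\|x-\theta^*\|$ and $R^*\le R<\infty$, then*

$$
\|x^k-\theta^*\|\le C_0(X+\beta)\quad(k\le2N-1),\qquad \|x^{2N}-\theta^*\|\le C_0R(\bar\sigma X+\beta). \tag{11}
$$

*If $\bar\sigma=\beta=0$, the first bound and $x^{2N}=\theta^*$ also hold for $R=\infty$.*

*Proof:* The implied constants below depend only on $H$ and $K$. From (9) and (5),

$$
\|x^k-x\|\le2\|\xi^k-x\|+\|x^{k-1}-x\|+\beta,\qquad \|g^k-H(x^k-\theta^*)\|\le8\sqrt N\beta.
$$

By (7) and induction on $k\le2N-1$, the vectors $\xi^k-x$, $x^k-x$ and $m^k$ are $O(X+\beta)$. This proves the first bound.

Let $E=\bar\sigma X+\beta$. A second use of (9) gives $x^k-\xi^k=O(E)$ for $k\le2N-1$. Consequently,

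$$
m^0=H(x-\theta^*)+O(E),\qquad m^k=H(x^k-x^0)+O(\beta)=HKm^{k-1}+O(E).
$$

Lemma 2 applies with $A=HK$, $z=H(x-\theta^*)$ and $\eta=O(E)$. Since $KA^{-1}z=x-\theta^*$, it yields $\xi^{2N}-\theta^*=O(RE)$. Finally, (9) gives

$$
\|x^{2N}-\xi^{2N}\|\le\bar\sigma\big(\|\xi^{2N}-\theta^*\|+\|x^{2N-1}-\theta^*\|\big)+\beta=O(RE).
$$

When $E=0$, the last assertion of Lemma 2 covers $R=\infty$. $\square$

## 5 Stability Analysis

The next theorem concerns the actual closed loop. No average system is involved.

**Theorem 1.** *Consider (1)–(4) with the scheme of Definition 1, under Assumptions 1 and 2. Let $\omega,a_i,K_i>0$ and $\hat\theta(0)\in\mathbb R^N$ be arbitrary. The solution exists for all $t\ge0$, and distinct event times are at least $\tau$ apart. Moreover, there is $C\ge1$, depending only on $H$ and $K$, such that the following statements hold.*

*(i) Exact convergence. Let $\delta=0$, $\sigma_i=\epsilon_i=0$ and $R^*\le R\le\infty$. Then $\|\tilde\theta(t)\|\le C\|\tilde\theta(0)\|$ for all $t$, and*

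$$
\hat\theta(t)=\theta^*\qquad\text{for all } t\ge T_c=8\pi(2N+1)/\omega. \tag{12}
$$

*Each player has at most $2N+1$ events on $[0,\infty)$.*

*(ii) Global robustness. Let $R^*\le R<\infty$ and $\rho:=CR\bar\sigma\le1/2$. Then, for all $t\ge0$ and with $0^0=1$,*

$$
\|\theta(t)-\theta^*\|\le C\rho^{\lfloor t/T_c\rfloor}\|\theta(0)-\theta^*\|+a+CR\Big(\tau\|\epsilon\|+\frac{\delta}{\underline a}\Big). \tag{13}
$$

*(iii) Finitely many events under noise. Let $R^*\le R<\infty$ and $\sigma_i=0$. Take $\epsilon_i=0$ for $t\le T_c$, and $\epsilon_i\ge CR^2\delta/(\tau\underline a)$ afterward. Then each player has at most $2N+1$ events on $[0,\infty)$, and $\|\tilde\theta(t)\|\le CR\delta/\underline a$ for $t\ge T_c$.*

*Proof:* We first establish the error bounds and then count the events.

*A. Stability Analysis*

On each window, $u$ is a finite constant determined by earlier data. Hence the solution is unique and global. Since $\hat\theta$ is affine on each window, it suffices to bound $\tilde\theta$ at the endpoints.

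For (i), Lemma 3 gives the transient bound and $\hat\theta(T_c)=\theta^*$. In a cycle that starts at $\theta^*$, all $m^k$ and $\mu$ vanish. Every target then equals $\theta^*$, which proves (12).

For (ii), take $C\ge3C_0^2$ and let $X_n=\|\tilde\theta(nT_c)\|$. By (11), $X_{n+1}\le\rho X_n+C_0R\beta$, so

$$
X_n\le\rho^nX_0+2C_0R\beta.
$$

For $t\in[nT_c,(n+1)T_c]$, (11) then gives

$$
\|\tilde\theta(t)\|\le C_0X_n+C_0R\beta\le C_0\rho^nX_0+3C_0^2R\beta.
$$

Since $\theta-\theta^*=\tilde\theta+S$, $\|S\|\le a$ and $S(0)=0$, we obtain (13).

For (iii), Lemma 3 gives $\|\tilde\theta(T_c)\|\le C_0R\delta/\underline a$. Part B shows that the estimate is constant afterward.

*B. Avoidance of Zeno Behavior and Number of Events*

All events occur at multiples of $\tau$, which gives the dwell time. There is no event at $t=0$, because $v_i=u_i(0^-)=0$. Thus each player has at most $2N+1$ events in $[0,T_c]$. In cases (i) and (iii), the test at $T_c$ leaves $u=0$.

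In case (i), all later commands $v_i$ vanish, so no further event occurs.

In case (iii), as long as all players remain at rest, (5) gives $|m_i^k|=O(R\delta/\underline a)$. Hence $|\mu_i|\le R\|b_i\|=O(R^2\delta/\underline a)$. After enlarging $C$, (7) yields

$$
|e_i|=|v_i|\le CR^2\delta/(\tau\underline a)\le\epsilon_i.
$$

By induction over the windows, (8) is never satisfied again. $\square$

**Remark 1.** With $R=\infty$, no parameter in (i) depends on the payoffs or on the initial condition. If the players switch off their dithers and hold $u=0$ from $T_c$ on, the actions themselves equal $\theta^*$. Parts (ii) and (iii) do require game-dependent bounds, and $C$ and $R^*$ can grow exponentially with $N$.

**Remark 2.** Exact convergence is also possible for arbitrary $\sigma_i\in[0,1)$, with $\epsilon_i=0$. After each window $k=1,\dots,2N-1$, insert a window with command $v_i=0$ and discard its sample. At every test, either $u_i(t^-)=0$ or $v_i=0$. Condition (8) then holds exactly when $u_i(t^-)\ne v_i$, so every target is met. Part (i) follows with $4N$ in place of $2N+1$.

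## 6 Minimum Number of Events

We now consider arbitrary tuning laws for (2), with $\delta=0$. Fix the dithers, $\hat\theta(0)$, and all coefficients of (1) except those determined by the rows

$$
r_i=(H_{i1},\dots,H_{iN},h_i)\in\mathbb R^{N+1}.
$$

The games satisfying Assumption 1 form an open set of parameters $r=(r_1,\dots,r_N)$.

**Definition 2.** A *scheme* is a deterministic rule in which $u_i(t)$ is a function of $t$ and of $y_i$ on $[0,t]$. It is *clocked* if its events lie in a fixed discrete set of times. List the events chronologically, breaking ties by player index. The scheme is *regular* on a nonempty open set $V$ of games if:

- the list is finite and has the same sequence of players for all $r\in V$;
- the event times and the new input values are continuous in $r\in V$.

Some regularity is necessary, because a discontinuous rule can encode a whole row in the digits of one real number. We require it only on one open set, which may be arbitrarily small and may consist of diagonally dominant games.

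A game is called *fully coupled* if all entries and all leading principal minors of $H$ are nonzero. Such games form an open set of full measure. They include every strictly diagonally dominant game whose matrix $H$ has no zero entry.

**Theorem 2.** *(i) Suppose that a scheme is regular on $V$ and that $\hat\theta(t)\to\theta^*$ for every game in $V$. Then the players can be relabeled so that their numbers of events satisfy*

$$
\nu_j\ge\Big\lceil\frac{N+3-j}{2}\Big\rceil,\qquad j=1,\dots,N. \tag{14}
$$

*If the scheme is clocked, then*

$$
\nu_j\ge N+3-j\quad(j<N),\qquad \nu_N\ge2,\qquad \sum_{j=1}^N\nu_j\ge\frac{N^2+5N-2}{2}. \tag{15}
$$

*(ii) Let $\omega_i=4^i\omega$, and let the dither parameters be known to all players. There is a clocked scheme that, in every fully coupled game and from every initial condition, achieves $\hat\theta(t)=\theta^*$ for all $t\ge(N(N+1)/2+2)\tau$. Its numbers of events do not exceed the right-hand sides of (15). There is also an unclocked scheme that converges in finite time in these games and exceeds (14) by at most one event per player. Both schemes are regular near each point of an open dense set of games.*

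*Proof:* Parts A–C prove (i), and Part D proves (ii). The facts on topological dimension that we use are stated in the Appendix.

*A. Events as Messages*

Inside $V$, choose a product of closed balls on which no entry of $H^{-1}$ vanishes. Write each event as two real numbers, its time followed by its new value. Delete the numbers that are constant on the product. The remaining continuous functions $z_1,\dots,z_m$ are called *messages*, and each belongs to one player. They have two properties.

- **(P1)** Each $z_k$ is determined by $z_1,\dots,z_{k-1}$ and the row of its sender.
- **(P2)** Each $\theta_i^*$ is determined by the messages of player $i$.

To prove (P1), consider two games that share the first $l-1$ events and the row of the player $i$ who makes event $l$. Let this event occur at times $t\le t'$ in the two games. The estimates agree on $[0,t]$, and therefore so do $y_i$ and $u_i$. Hence event $l$ is the same in both games. Property (P2) follows from $\theta_i^*=\hat\theta_i(0)+\int_0^\infty u_i\,dt$.

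Convergence forces the last value of $u_i$ to be zero. A player with $\nu\ge1$ events therefore has $\nu\ge2$ and sends at most $2\nu-1$ messages. In a clocked scheme, continuity makes the event times constant, so the player sends at most $\nu-1$ messages.

*B. Construction of Indistinguishable Games*

Define $\Theta(r)\in\mathbb R^{N+1}$ by

$$
p\cdot\Theta(r)=\det(p,r_1,\dots,r_N)\qquad\text{for all } p\in\mathbb R^{N+1}.
$$

The map $\Theta$ is linear in each row. For $r\in V$, the vector $\Theta(r)$ is a nonzero multiple of $(\theta^*(r),1)$.

Call a nonempty compact set *lean* if all its compact subsets of the same topological dimension have the same linear span. Every nonempty compact set has a lean subset of the same dimension: among its compact subsets of that dimension, take one whose span has least dimension.

For $k=0,\dots,m$, we construct lean sets $\mathcal X_1,\dots,\mathcal X_N$, decreasing with $k$, such that $z_1,\dots,z_k$ are constant on $\prod_l\mathcal X_l$ and

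$$
\dim\mathcal X_i\ge N+1-\kappa_i. \tag{16}
$$

Here $\kappa_i$ is the number of messages of player $i$ among the first $k$.

Write $L_i=\operatorname{span}\mathcal X_i$. Call player $i$ *live* if $p\cdot\Theta(r)\ne0$ for some $p\in\mathcal X_i$ and $r\in\prod_l\mathcal X_l$. By multilinearity, the sets in this definition may be replaced by their spans. A player that is not live cannot become live when the sets shrink. We will also ensure that only the sender of a message can cease to be live at that message.

At $k=0$, take the balls of Part A. They are lean, and every player is live.

Suppose that player $j$ sends the next message. For each live $i\ne j$, let

$$
Z_i=\Big\{r_j\in L_j:\ p\cdot\Theta(r_j,r_{-j})=0\ \text{ for all } p\in L_i,\ r_{-j}\in\prod_{l\ne j}L_l\Big\}.
$$

This is a proper subspace of $L_j$, because $i$ is live. Leanness gives $\dim(\mathcal X_j\cap Z_i)<\dim\mathcal X_j$. The set $\mathcal X_j\setminus\bigcup_iZ_i$ is a countable union of compact sets. By the sum theorem, one of them, say $\mathcal Y$, has the same dimension as $\mathcal X_j$.

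By (P1), the next message on the current product is a continuous function of $r_j$ alone. By the fiber theorem, it has a nonempty level set in $\mathcal Y$ of dimension at least $\dim\mathcal X_j-1$. Replace $\mathcal X_j$ by a lean subset of this level set of the same dimension, and leave the other sets unchanged. Then (16) is preserved. The new set avoids every $Z_i$, so every live player $i\ne j$ remains live. This completes the construction.

After the last message, $\theta^*$ is constant on the product by (P2). Every $p\in\mathcal X_i$ then satisfies $p\cdot(\theta^*,1)=0$, so no player is live. Thus all players cease to be live, one at a time.

*C. Counting the Messages*

Consider the stage just after player $i$ ceases to be live, and suppose that $q$ players are still live. Then

$$
\Theta(r)\in L_i^\perp\qquad\text{for all } r\in\prod_lL_l. \tag{17}
$$

For each live $j$, choose $p_j\in L_j$ such that the polynomial $p_j\cdot\Theta(r)$ is not identically zero on the vector space $\prod_lL_l$. The polynomial $\|\Theta(r)\|^2$ is not identically zero there either. Choose $r$ at which none of these polynomials vanishes, and put $\Theta_j=\Theta(p_j,r_{-j})$. Since the determinant is alternating,

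$$
r_l\cdot\Theta(r)=0\ \text{ for all } l,\qquad r_l\cdot\Theta_j=0\ \text{ for } l\ne j,\qquad r_j\cdot\Theta_j=-p_j\cdot\Theta(r)\ne0.
$$

Hence $\Theta(r)$ and the $q$ vectors $\Theta_j$ are linearly independent. They all lie in $L_i^\perp$ by (17). Together with (16), this gives

$$
N+1-\kappa_i\le\dim\mathcal X_i\le\dim L_i\le N-q.
$$

Player $i$ has therefore already sent at least $q+1$ messages.

Next, let $j$ be the last live player, and consider the stage just before the message at which it ceases to be live. There are $r\in\prod_l\mathcal X_l$ and $p\in\mathcal X_j$ with $p\cdot(\theta^*(r),1)\ne0$. The games $r$ and $(p,r_{-j})$ share all messages so far, but their equilibria differ. The difference is annihilated by every row of $H$ except row $j$. It is thus a nonzero multiple of column $j$ of $H^{-1}$, which has no zero entry. By (P2), every player $i\ne j$ must send at least one further message.

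Label the players in the order in which they cease to be live. Player $j<N$ sends at least $N+2-j$ messages, and player $N$ sends at least one. The bounds at the end of Part A now give (14) and (15).

*D. Attainment of the Bounds*

All players rest during the first window. By Lemma 1, player $i$ obtains $G_i(\hat\theta(0))$. It also obtains row $i$ of $H$ by second-order demodulation, as in [18]. Indeed, the sums $4^j+4^k$ with $j\le k$ are distinct and congruent to $2$ modulo $3$, while the differences are divisible by $3$. The coefficient of $\cos((\omega_i+\omega_j)t)$ in $y_i$ is therefore $-a_ia_jH_{ij}/2$ for $j\ne i$, and $-a_i^2H_{ii}/4$ for $j=i$.

Fix a homeomorphism $\phi:\mathbb R\to(0,1)$. Player $j$ announces a number $z$ by increasing $u_j$ by $\phi(z)$ at the start of a preassigned window, while the others hold their inputs. The slope of $G_i(\hat\theta(t))$ changes by $H_{ij}\phi(z)$. By Lemma 1, player $i$ knows this change at the end of the window. Since $H_{ij}\ne0$, it recovers $z$.

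The players now perform Gaussian elimination on

$$
H\zeta=-G(\hat\theta(0)),\qquad \zeta=\theta^*-\hat\theta(0).
$$

For $j=1,\dots,N-1$, player $j$ uses the earlier announcements to eliminate $\zeta_1,\dots,\zeta_{j-1}$ from its own equation. The resulting coefficient of $\zeta_j$ is a ratio of leading principal minors, so it is nonzero. The player divides by it and announces the other $N-j$ coefficients and the right-hand side. This takes $N+1-j$ events.

Player $N$ can then compute $\zeta_N$. It applies $u_N=\zeta_N/\tau$ for one window and stops, using at most two events. The others read $\zeta_N$ from the change of slope and find $\zeta$ by back substitution. In the next window, each moves to $\hat\theta_j(0)+\zeta_j$ and stops, using at most two more events. This gives the counts in (15), in $N(N+1)/2+2$ windows.

In the unclocked scheme, one event announces two numbers $z$ and $z'$. Assign three windows to the event, and increase $u_j$ by $\phi(z)$ at the fraction $\phi(z')$ of the first window. Lemma 1 applies on the other two, so player $i$ learns the affine function $G_i(\hat\theta(t))$ after the event. It already knows this function before the event. The change of slope gives $z$, and the intersection of the two lines gives $z'$. Player $j<N$ then uses at most

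$$
\Big\lceil\frac{N+1-j}{2}\Big\rceil+2=\Big\lceil\frac{N+3-j}{2}\Big\rceil+1
$$

events, and player $N$ uses at most two.

In both schemes, the scheduled times and input values are continuous on the fully coupled games. Only the final moves and stops can fail to be events, and a nonzero input change stays nonzero under small perturbations. The schemes are thus regular near every game at which the number of events is locally maximal. These games form an open dense set. $\square$

## 7 Nonquadratic Payoffs

By Lemma 2, a cycle of Definition 1 approximates a Newton step. This allows us to go beyond (1).

**Assumption 3.** Each $J_i$ is twice continuously differentiable, is concave in $\theta_i$, and has a globally Lipschitz Hessian. The Jacobian $DG$ is everywhere invertible, and $DG$ and $DG^{-1}$ are bounded on $\mathbb R^N$.

By Hadamard's theorem, there is a unique equilibrium $\theta^*$, and $\|x-\theta^*\|=O(\|G(x)\|)$. The condition on $DG$ holds, for example, when $-G$ is Lipschitz and strongly monotone.

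Number the cycles $n=1,2,\dots$, and group them into *epochs* $\ell=1,2,\dots$. In cycle $n$ of epoch $\ell$, take $s=s_n=\exp(-2^n)$ and $R=\ell$. Epoch $\ell$ consists of:

- $\ell^3$ *damped* cycles, with $\gamma=\ell^{-2}$;
- then $\ell^4$ *full* cycles, with $\gamma=1$ and with each target $\xi_i^{2N}$ projected onto $[-\ell,\ell]$.

This schedule does not depend on the game.

**Theorem 3.** *Let Assumptions 2 and 3 hold, and let $\delta=0$ and $\sigma_i=\epsilon_i=0$. Use Definition 1 with the above schedule. For all $\omega,a_i,K_i>0$ and every initial condition, there is $c>0$ such that*

$$
\|\theta(t)-\theta^*\|\le\exp\big(-2^{\,n-cn^{4/5}}\big) \tag{18}
$$

*throughout cycle $n$, for all sufficiently large $n$. In particular, as $\varepsilon\to0$, the error stays below $\varepsilon$ after at most $(2N+1+o(1))\log_2\ln(1/\varepsilon)$ events per player. The dwell time is at least $\tau$.*

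*Proof:* The dwell time follows as in Theorem 1, and every target is met by (9). Let $V_n=\|G(x)\|$, where $x$ is the starting point of cycle $n$. Because of the projection, there is $C_1\ge2$ such that $V_n\le C_1\ell$ at the start of every epoch $\ell\ge2$. Note also that $\ell\le n$.

*A. One Cycle*

Suppose that $V_n\le C_1\ell$, and let $A=DG(x)K$. Apply Lemma 1 to the second-order Taylor polynomials of the payoffs at $x$, treating the cubic remainders as noise. This gives $m^0=G(x)+O(s_n^2)$.

If $m^0,\dots,m^{k-1}$ are $O(\ell)$, then $\theta-x=O(s_n\ell)$ up to the end of window $k$. The remainders are $O(s_n^3\ell^3)$, so

$$
m^k=Am^{k-1}+O(s_n\ell^3).
$$

Since $s_n\ell^2\le1$, this is again $O(\ell)$. By induction, the estimate holds for $1\le k\le2N-1$.

The constants $R^*$ are bounded uniformly in $x$, because $A^{-1}$ is. For large $\ell$, Lemma 2 therefore gives

$$
K\mu=DG(x)^{-1}G(x)+O(s_n\ell^4).
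$$

Let $x'=x-\gamma K\mu$. Since $DG$ is Lipschitz, there is $C_2\ge1$ such that, for large $\ell$,

$$
\|G(x')\|\le(1-\gamma)V_n+C_2\gamma^2V_n^2+\gamma\sqrt{s_n}. \tag{19}
$$

*B. Damped Cycles*

For large $\ell$, we have $C_2\gamma V_n\le C_1C_2/\ell\le1/2$. Then (19) gives

$$
V_{n+1}\le(1-\gamma/2)V_n+\gamma\sqrt{s_n}\le\max\{V_n,2\sqrt{s_n}\}. \tag{20}
$$

Thus $V_n\le C_1\ell$ persists through the damped cycles. At their end,

$$
V_n\le C_1\ell e^{-\ell/2}+2\sqrt{s_\ell},
$$

which tends to zero as $\ell\to\infty$.

*C. Rate of Convergence*

If $V_n\le1$, then (19) places $x'$ in a fixed bounded set, so the projection is inactive for large $\ell$. Put $W_n=2C_2V_n$. Let $n_0\ge3$ be the first full cycle of an epoch so late that all the preceding conditions on $\ell$ hold from then on, that $W_{n_0}\le e^{-1}$, and that

$$
4C_2\sqrt{s_n}\le\exp(-2^{n-2})\qquad\text{for all } n\ge n_0.
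$$

While $W_n\le e^{-1}$, (19) and (20) give

$$
W_{n+1}\le\tfrac12W_n^2+\tfrac12\exp(-2^{n-2})\quad\text{(full)},\qquad W_{n+1}\le\max\{W_n,\exp(-2^{n-2})\}\quad\text{(damped)}.
$$

Let $f(n)$ count the full cycles among $n_0,\dots,n-1$. Since $f(n+1)\le n-2$, induction yields $W_n\le\exp(-2^{f(n)})$ for all $n\ge n_0$.

The first $\ell$ epochs contain $O(\ell^4)$ damped cycles and at least $\ell^5/5$ cycles in all. Hence $n-f(n)=O(n^{4/5})$. During cycle $n$, we have $\|\theta(t)-\theta^*\|=O(V_n+V_{n+1}+\ell s_n)$, which proves (18). The event count follows because each player has at most $2N+1$ events per cycle. $\square$

## 8 Illustrative Examples

The following results are exact noise-free calculations.

First, consider the duopoly

$$
J_1=-\tfrac12\theta_1^2+2\theta_1\theta_2-3\theta_1,\qquad J_2=-\tfrac12\theta_2^2+2\theta_1\theta_2,
$$

whose equilibrium is $\theta^*=(1,2)$. Since $\det(KH)=-3K_1K_2<0$, no positive gains make $KH$ Hurwitz, as the analysis of [8] would require. With $K=I$, $R=\infty$, zero thresholds and $\hat\theta(0)=0$, Definition 1 produces

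$$
m^0=(-3,0),\quad m^1=(3,-6),\quad m^2=(-15,12),\quad m^3=(39,-42).
$$

From its own four numbers, each player finds $\lambda_i=(2/3,1/3)$. Hence $\mu=(-1,-2)$, and the final target is $(1,2)=\theta^*$.

Second, consider the four-firm oligopoly of [8], for which $246$, $800$, $133$ and $310$ updates are reported over $300$ seconds. Its frequencies $30,24,44,36$ satisfy Assumption 2 with $\omega=2$. Theorem 1(i) gives exact convergence by time $36\pi$ seconds, with at most $9$ events per firm. The game is also fully coupled. With the dithers of Theorem 2(ii), $6+5+4+2=17$ events suffice. No clocked scheme that is regular and convergent on a neighborhood of this game uses fewer.

## 9 Conclusions

With a shared clock and knowledge of $N$, event-triggered NES converges globally and exactly, after finitely many events, in every noise-free game (1) with a unique equilibrium. Suitable tuning makes the scheme robust to bounded noise. For fully coupled games, the minimum number of events of a regular clocked scheme is exactly $(N^2+5N-2)/2$.

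For regular clocked schemes that must also handle games that are not fully coupled, our bounds place the optimal worst-case count per player between $N+2$ and $2N+1$. We have not determined its exact value. Theorems 2(ii) and 3 rely on noise-free measurements, and we make no robustness claim for them. Removing the shared clock is a further question.

## Appendix: Topological Results

Here $\dim$ is the topological dimension of a separable metric space, with $\dim\emptyset=-1$.

**Theorem A.1** ([19, Chapters III, IV and VI]).

1. *Dimension is monotone under inclusion. Both $\mathbb R^d$ and every ball in it have dimension $d$.*
2. *(Sum theorem.) A space that is a countable union of closed subsets of dimension at most $d$ has dimension at most $d$.*
3. *(Fiber theorem.) If $\mathcal X$ is a nonempty compact subset of a Euclidean space and $f:\mathcal X\to\mathbb R$ is continuous, then $\dim\mathcal X\le1+\max_y\dim f^{-1}(y)$.*

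**Theorem A.2** (Hadamard; see [20, Section 5.3]). *Let $G:\mathbb R^N\to\mathbb R^N$ be continuously differentiable, with $DG$ invertible and $\|DG^{-1}\|\le L$ everywhere. Then $G$ is a diffeomorphism of $\mathbb R^N$, and consequently $G^{-1}$ is $L$-Lipschitz.*

## References

[1] T. Başar and G. J. Olsder. *Dynamic Noncooperative Game Theory*. SIAM, 1999.

[2] P. Frihauf, M. Krstić and T. Başar. Nash equilibrium seeking in noncooperative games. *IEEE Trans. Automat. Control*, 57, 2012.

[3] S. Krilašević and S. Grammatico. An extremum seeking algorithm for monotone Nash equilibrium problems. arXiv:2109.07975, 2021.

[4] J. I. Poveda, M. Krstić and T. Başar. Fixed-time Nash equilibrium seeking in time-varying networks. *IEEE Trans. Automat. Control*, 68, 2023.

[5] C. T. Yilmaz, M. Diagne and M. Krstić. Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300.

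[6] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automat. Control*, 52, 2007.

[7] W. P. M. H. Heemels, M. C. F. Donkers and A. R. Teel. Periodic event-triggered control for linear systems. *IEEE Trans. Automat. Control*, 58, 2013.

[8] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić and T. Başar. Distributed event-triggered Nash equilibrium seeking for noncooperative games. arXiv:2505.06691, 2025.

[9] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić and P. Tabuada. Event-triggered Newton extremum seeking for multivariable optimization. arXiv:2601.14416, 2026.

[10] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić and Z.-P. Jiang. Robust event-triggered extremum seeking: A small gain paradigm. arXiv:2612.06890, 2026.

[11] D. Shanks. Non-linear transformations of divergent and slowly convergent sequences. *J. Math. and Phys.*, 34, 1955.

[12] S. Sundaram and C. N. Hadjicostis. Finite-time distributed consensus in graphs with time-invariant topologies. *Proc. American Control Conference*, 711–716, 2007.

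[13] Y. Yuan, G.-B. Stan, L. Shi, M. Barahona and J. Gonçalves. Decentralised minimum-time consensus. *Automatica*, 49:1227–1235, 2013.

[14] S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games Econom. Behav.*, 69, 2010.

[15] K. Mount and S. Reiter. The informational size of message spaces. *J. Econom. Theory*, 8, 1974.

[16] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27, 1980.

[17] Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. *J. ACM*, 40, 1993.

[18] A. Ghaffari, M. Krstić and D. Nešić. Multivariable Newton-based extremum seeking. *Automatica*, 48, 2012.

[19] W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[20] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.
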